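# THE COST OF UNJAMMING DERIVATIVE-FREE METHODS ON A CLASS OF INFINITELY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, in a first-order model, how many simulations are needed to find a feasible descent direction at a point which is ε away from stationarity. There is one distributed constraint, whose gradient has Hölder smoothness $s>0$, with normalized bounds, along an interval. Any number of points of the interval may be active. Let $K=\varepsilon^{-2/(2s+1)}$, with ε small, and let there be $n\ge K$ variables. The randomized cost is $\Theta(K)$ if a simulation reports the whole constraint curve, $K^2$ up to logarithms if it reports the maximum, and $e^{\Theta(K)}$ if it reports only success or failure. None of these depends on $n$. The smallest fixed set of directions that always succeeds has size $e^{\Theta(K)}$ times $n$, $n\log^2 n$ or $n^{1/(2s)}$, according as $s$ is above, equal to or below $1/2$. For Lipschitz gradients and a feasible start, we obtain algorithms whose expected total cost is linear in $n$, up to logarithms.

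## I. Introduction

A design requirement that must hold over a whole interval of times or frequencies leads to the problem

$$\min\{f(z)\mid \psi(z)\le 0\},\tag{1}$$

where $z\in\mathbb R^n$, $\Omega=[0,1]$ and

$$\psi(z)=\max_{\omega\in\Omega}\phi(z,\omega).\tag{2}$$

Often a simulation produces $f(z)$ and the curve $\phi(z,\cdot)$, but no derivatives. Trahan and Polak [1] treat such problems by local variations, that is, by trying coordinate steps and keeping those which are feasible and cheaper. Since this process can jam at a nonstationary point, they interleave spacer steps, in which $n$ difference quotients of φ feed the direction finding program of [2]. They prove convergence under hypotheses which include a finite active set, and they leave the balance between the two kinds of step to the user. Their construction raises two questions. What does it cost to get out of a jam? How much is gained by using the curve $\phi(z,\cdot)$ rather than a feasibility test?

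Without constraints, $n+1$ fixed directions suffice [3], and so does a constant number of random ones [4]. With nonlinear constraints, the usual remedy is a dense supply of directions [5,6]. The estimate in [7] for the price of such random polling, on nonsmooth objectives, is of order $\varepsilon^{1-n}$. Random subspaces reduce the number of difference quotients [8,9], but the subspace dimension required in [9] grows with the number of constraints, which in (1) is infinite.

We show that smoothness in ω takes the place of both the dimension and the number of constraints. Suppose that $\nabla f(z)$ has norm at most one, that $\nabla_z\phi(z,\cdot)$ lies in the unit Hölder ball of order $s$, and that the convex hull of $\nabla f(z)$ and the active gradients is at least ε away from the origin. Put $K=\varepsilon^{-2/(2s+1)}$. For small ε and $n\ge K$, the worst-case number of simulations needed to find a descent direction, in the first-order model of Section II, is as follows.

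| Information on the constraint | Choice of directions | Simulations |
|---|---|---|
| the whole curve | randomized, adaptive | $\Theta(K)$ |
| its maximum | randomized, adaptive | $K^2$, up to powers of $\log K$ |
| pass or fail | randomized, adaptive | $e^{\Theta(K)}$ |
| pass or fail | fixed in advance | $\Phi_s(n)\,e^{\Theta(K)}$ |

Here

$$\Phi_s(n)=\begin{cases}n,& s>1/2,\\ n\log^2(2n),& s=1/2,\\ n^{1/(2s)},& s<1/2.\end{cases}\tag{3}$$

For example, if the gradient is Lipschitz in ω, a spacer step needs about $\varepsilon^{-2/3}$ simulations however large $n$ is, while local variations need exponentially many in that quantity. The lower bounds hold for convex problems with a known linear cost. They concern a boundary point from which no interior point is known. When an interior ball is given, convex problems can be solved with polynomially many feasibility tests [10].

Section V turns the upper bounds into an algorithm with finite steps. Assume also that the gradients are Lipschitz in $z$ and that the start is feasible. Using only values of $f$ and ψ, the algorithm reaches an ε-stationary point after an expected $O(nK\varepsilon^{-2})$ evaluations, up to logarithms, which is $n\varepsilon^{-8/3}$ for $s=1$. For comparison, and for related notions of stationarity, proximal steps solved by Protasov's method [11] cost about $n^2\varepsilon^{-2}$, and random smoothing costs $n\varepsilon^{-4}$ on unconstrained Lipschitz problems [12].

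Several ideas in the proofs come from elsewhere. The exponent $2/(2s+1)$ is familiar from the entropy of convex hulls [13]. Lemma 2 adapts Talagrand's small ball argument (see [14]), and the passage from solid angle to Gaussian width in Lemma 3 is as in [15]. Nearly quadratic lower bounds for convex minimization from exact values are due to Kerger [16] and to Zhang, Zhang, Qi and Lin [17]. Proposition 1 is close to their method, and we combine it with a planted direction in order to exclude every descent direction, however poor. The sums of tent functions in Appendix A are in the spirit of [18].

## II. Definitions and Assumptions

Fix $s>0$ and write $s=r+\alpha$, with $r\ge0$ an integer and $\alpha\in(0,1]$. Let $\mathcal C_s$ be the class of $r$ times differentiable curves $a:\Omega\to\mathbb R^n$ such that, in the Euclidean norm,

$$\|a^{(l)}(\omega)\|\le1\quad(0\le l\le r),\qquad \|a^{(r)}(\omega)-a^{(r)}(\omega')\|\le|\omega-\omega'|^\alpha .\tag{4}$$

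For $\varepsilon\in(0,1]$ we set

$$K\triangleq\varepsilon^{-2/(2s+1)},\qquad\text{so that}\qquad \varepsilon\sqrt K=K^{-s}.\tag{5}$$

The letters $c$ and $C$ denote positive constants which depend only on $s$ and may change from line to line. Gaussian vectors and matrices have independent standard normal entries.

A *configuration* is a set $A=\{a_0\}\cup a(\Omega_0)$, where $\|a_0\|\le1$, $a\in\mathcal C_s$ and $\Omega_0\subset\Omega$ is compact. It represents the cost gradient and the active constraint gradients. The *margin* of a compact set is the distance from the origin to its convex hull. We put

$$\psi_A(d)\triangleq\max_{\omega\in\Omega_0}\langle a(\omega),d\rangle ,$$

and call $d$ a *descent direction* if $\langle a_0,d\rangle<0$ and $\psi_A(d)<0$.

A simulation along a vector $d$ is modeled by one of three *probes*.

- **(R)** The response probe reports $\langle a_0,d\rangle$ and the function $\langle a(\cdot),d\rangle$ on $\Omega_0$.
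- **(V)** The value probe reports $\langle a_0,d\rangle$ and $\psi_A(d)$.
- **(P)** The pass/fail probe reports whether $d$ is a descent direction.

Let $Q_R$, $Q_V$ and $Q_P$ be the least numbers of probes of each type with which some measurable, randomized, adaptive procedure outputs a descent direction with probability at least $1/2$, for every configuration of margin at least ε. The procedure knows $n$, $s$ and ε, and arithmetic is not counted. Let $N$ be the least size of a set $D\subset\mathbb R^n$ which contains a descent direction for every such configuration.

All our lower bounds use $\Omega_0=\Omega$, $a_0=e_n$ and a curve orthogonal to $e_n$, and they apply already to the task of finding $d$ with $\psi_A(d)<0$. Such a configuration occurs at $z=0$ in the convex problem with

$$f(z)=\langle e_n,z\rangle,\qquad \phi(z,\omega)=\langle a(\omega),z\rangle+\|z\|^2 .\tag{6}$$

Here an evaluation of $\phi(d,\cdot)$ or $\psi(d)$ is equivalent to a probe of type (R) or (V), and a point $d\ne0$ is infeasible unless $\psi_A(d)<0$. The lower bounds therefore hold for true simulations with arbitrary step lengths.

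The next two hypotheses are used only in Section V. We write $F\triangleq\{z\mid\psi(z)\le0\}$.

**Assumption 1.** The function φ is continuous, $f$ is bounded below on $F$, and $f$ and all $\phi(\cdot,\omega)$ have $L$-Lipschitz gradients, with $L\ge1$. ∎

**Assumption 2.** For every $z\in F$, $\|\nabla f(z)\|\le1$ and $\nabla_z\phi(z,\cdot)\in\mathcal C_s$. ∎

Any other uniform bound in Assumption 2 can be reduced to one by scaling $f$ and φ. We rely on six known results, in which $g$ is a Gaussian vector.

**(F1)** [19] The probability that $g$ lies in a countable intersection of slabs $\{x\mid|\langle v_i,x\rangle|\le\tau_i\}$ is at least the product of the individual probabilities.

**(F2)** [14] If $u$ is 1-Lipschitz, each tail of $u(g)-\mathbb Eu(g)$ beyond $t\ge0$ has probability at most $e^{-t^2/2}$. The expected maximum of $l$ such centered variables is at most $\sqrt{2\log l}$.

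**(F3)** [20] If Γ is a Gaussian $n\times m$ matrix and $S$ is a closed set of unit vectors, then $\mathbb E\|\Gamma\|\le\sqrt n+\sqrt m$ and

$$\mathbb E\min_{v\in S}\|\Gamma^Tv\|\ge\sqrt{m-1}-\mathbb E\max_{v\in S}\langle v,g\rangle .$$

**(F4)** [21,22] For $M$ independent, identically distributed points of $\mathbb R^n$, the expected largest difference between frequency and probability, over all intersections of $l$ half-spaces, is at most $C\sqrt{nl\log(2l)/M}$.

**(F5)** [11] A continuous convex function on a ball of $\mathbb R^m$ can be minimized to within a fraction $\delta<1/2$ of its range from $O(m^2\log(m+1)\log(1/\delta))$ exact values.

**(F6)** [23] An $m$-dimensional subspace of $\mathbb R^k$ meets at most $2\sum_{i<m}\binom{k-1}{i}$ open orthants. If $m<k/2$, this is fewer than half of them.

## III. Random Directions

We begin by separating the scales of a configuration.

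**Lemma 1.** Let $A$ be a configuration of margin at least ε. There are a unit vector $h$ and finite sets $W_j\subset h^\perp$, $j\ge0$, with $|W_j|\le C2^j$ and $\|v\|\le C2^{-js}$ for $v\in W_j$, such that, whenever $\langle h,d\rangle\ge0$,

$$\max_{v\in A}\langle v,d\rangle\le-\varepsilon\langle h,d\rangle+\sum_{j\ge0}\max_{v\in W_j}|\langle v,d\rangle| .\tag{7}$$

*Proof.* Let $h$ be the unit vector opposite to the shortest vector in the convex hull of $A$. Then $\langle v,h\rangle\le-\varepsilon$ for all $v\in A$. Let $b_0$ and $b(\cdot)$ be the projections of $a_0$ and $a(\cdot)$ onto $h^\perp$. Then $b\in\mathcal C_s$.

For a dyadic interval $I$ of length $2^{-j}$, let $T_I$ be the Taylor polynomial of $b$ of degree $r$ at the left endpoint, so that $\|b-T_I\|\le2^{-js}$ on $I$. Put $R_\Omega=T_\Omega$, and otherwise put $R_I=T_I-T_{I'}$, where $I'$ is the parent of $I$. Then $\|R_I\|\le C2^{-js}$ on $I$, and $b(\omega)$ is the sum of the $R_I(\omega)$ along a nested sequence of intervals containing ω.

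By Lagrange interpolation, the maximum of $|\langle R_I(\cdot),d\rangle|$ on $I$ is at most Λ times its maximum at $r+1$ equally spaced nodes, where Λ depends only on $r$. Let $W_j$ consist of the values of $\Lambda R_I$ at these nodes, for all $I$ of length $2^{-j}$, and add $b_0$ to $W_0$. ∎

**Lemma 2.** There are numbers $\tau_j>0$ with $\sum_j\tau_j\le\varepsilon\sqrt K$ such that, for $h$ and $W_j$ as in Lemma 1, the set

$$B\triangleq\{d\mid\langle h,d\rangle\ge3\sqrt K;\ |\langle v,d\rangle|\le\tau_j\ \ \forall v\in W_j,\ \forall j\ge0\}\tag{8}$$

has Gaussian measure at least $p\triangleq e^{-CK}$. Every $d\in B$ satisfies $\langle v,d\rangle\le-2\varepsilon\sqrt K$ for all $v\in A$.

*Proof.* Put $x_j=2^j/K$ and $\tau_j=cK^{-s}\min\{x_j,1/x_j\}^{s/2}$. By (5), $\sum_j\tau_j\le\varepsilon\sqrt K$ if $c$ is small. The last assertion now follows from (7).

For nonzero $v\in W_j$, the ratio $\tau_j/\|v\|$ is at least $cx_j^{3s/2}$ if $x_j\le1$, and at least $cx_j^{s/2}$ if $x_j>1$. Hence $-\log\mathbb P(|\langle v,g\rangle|\le\tau_j)$ is at most $C\log(2/x_j)$ in the first case and $C\exp(-cx_j^s)$ in the second. Since $|W_j|\le CKx_j$, the sum of these quantities over all $j$ and $v$ is at most

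$$CK\Big(\sum_{x_j\le1}x_j\log(2/x_j)+\sum_{x_j>1}x_j\exp(-cx_j^s)\Big)\le CK .$$

By (F1), all the slab conditions hold with probability at least $e^{-CK}$. They are independent of $\langle h,g\rangle$, which exceeds $3\sqrt K$ with probability at least $e^{-CK}$. ∎

The next lemma shows that a number of directions logarithmic in $1/p$ is enough, provided that they may be combined.

**Lemma 3.** There is an integer $m$, depending only on $s$ and ε, with $K\le m\le CK$ and the following property. If $A$ is a configuration of margin at least ε and Γ is a Gaussian $n\times m$ matrix, then, with probability at least $0.98$, some unit vector $x\in\mathbb R^m$ satisfies

$$\langle v,\Gamma x\rangle\le-\varepsilon\sqrt m/2\qquad\forall v\in A.\tag{9}$$

*Proof.* Let $S$ consist of the normalized vectors of the convex hull of $A$, and let $w=\mathbb E\max_{v\in S}\langle v,g\rangle\ge0$. By Lemma 2, this maximum is negative with probability at least $p$. Hence (F2) gives $p\le e^{-w^2/2}$, that is, $w\le C\sqrt K$. By (F3) and (F2), with probability at least $1-e^{-9/2}$,

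$$\min_{v\in S}\|\Gamma^Tv\|\ge\sqrt{m-1}-w-3\ge\sqrt m/2,$$

if $m/K$ is a large enough constant. The set $\Gamma^TA$ then has margin at least $\varepsilon\sqrt m/2$. Take $x$ opposite to the shortest vector in its convex hull. ∎

Hard configurations will be assembled by means of two elementary facts.

**Lemma 4.** (a) There is a $c_1>0$ such that any $k\ge2$ vectors of norm at most $c_1k^{-s}$ lie on a curve of $\mathcal C_s$ which stays in their convex hull.

(b) If two compact sets of margin at least μ lie in orthogonal subspaces, their union has margin at least $\mu/\sqrt2$.

*Proof.* (a) Divide Ω into $k-1$ equal intervals. On each, pass from one vector to the next by a fixed smooth monotone step whose derivatives vanish at both ends. For $l\le r+1$, the derivative of order $l$ is bounded by $Cc_1k^{l-s}$. The increments of the derivative of order $r$ are therefore at most $Cc_1k^{-\alpha}\min\{1,k|\omega-\omega'|\}\le Cc_1|\omega-\omega'|^\alpha$. Take $c_1$ small.

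(b) This follows from $t^2+(1-t)^2\ge1/2$. ∎

The lower bound for value probes depends on the following proposition, whose proof is deferred to Appendix A.

**Proposition 1.** Let $\xi_1,\dots,\xi_k$, $k\ge2$, be independent Gaussian vectors. Suppose that a deterministic procedure chooses $x_1,\dots,x_Q$ adaptively, is told $\max_i\langle\xi_i,x_t\rangle$ each time, and outputs $x$ with $\|x\|\le1$. Then

$$\Big|\mathbb E\Big\langle\sum_i\xi_i,x\Big\rangle\Big|\le4\sqrt{Q\log k}.\qquad∎$$

**Theorem 1.** For all $n$ and all $\varepsilon\in(0,1]$,

$$Q_R\le CK,\qquad Q_V\le CK^2\log^2(2K),\qquad Q_P\le e^{CK}.$$

There is an $\varepsilon_0>0$, depending only on $s$, such that for $\varepsilon\le\varepsilon_0$ and $n\ge K$,

$$Q_R\ge cK,\qquad Q_V\ge cK^2/\log^3K,\qquad Q_P\ge e^{cK}.$$

*Proof.* We take the upper bounds first. For (P), try $\lceil1/p\rceil$ Gaussian vectors and apply Lemma 2. For (R), probe the $m$ columns of Γ. This determines $\Gamma^TA$, and hence a vector $x$ as in (9) when one exists.

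For (V), one probe evaluates the convex function $x\mapsto\max_{v\in A}\langle v,\Gamma x\rangle$. The construction in Lemma 1, applied to $a$ itself, and (F2) give

$$\mathbb E\max_{v\in A}|\langle v,g\rangle|\le C\sum_j2^{-js}\sqrt{j+1}\le C .$$

By Markov's inequality, the range of our function on the unit ball is at most $Cm$ with probability at least $0.9$. If (9) also holds, then (F5), with $\delta=c\varepsilon/\sqrt m$, finds a negative value within the stated number of probes.

For the lower bounds, let $k=\lfloor c_2K\rfloor$. By (5), we can choose $c_2$ and then $\varepsilon_0$ so that $k$ exceeds any prescribed constant and

$$k+1\le n/2,\qquad c_1(k+1)^{-s-1/2}\ge20\varepsilon .\tag{10}$$

Put $\rho=c_1k^{-s}$. In each case we apply Lemma 4(a) to $k$ random vectors of norm at most ρ in the span of $e_1,\dots,e_k$. By Lemma 4(b), it is enough that they have margin at least $2\varepsilon$. Orthogonal vectors of norm ρ qualify, since their margin is $\rho/\sqrt k$. By averaging, we may fix the internal randomness of the procedure. Let it make $Q$ probes.

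*Case (P).* Use the vectors $\rho\eta_ie_i$, with independent random signs $\eta_i$. A fixed $d$ has $\psi_A(d)<0$ with probability at most $2^{-k}$. Until such a $d$ is probed, every answer is negative, so the probes and the output form a fixed list. Hence $(Q+1)2^{-k}\ge1/2$.

*Case (R).* Use ρ times the rows of a Haar distributed orthogonal $k\times k$ matrix $U$, and project all probes onto $\mathbb R^k$. The response to $d$ is determined by $Ud$, and success requires $Ud$ to lie in the open negative orthant.

Suppose that $Q+1<k/2$, and count the output as probe number $Q+1$. Choose orthonormal vectors $u_1,\dots,u_{Q+1}$ successively, so that probe $t$ lies in the span of $u_1,\dots,u_t$. Given $Uu_1,\dots,Uu_{t-1}$, the vector $u_t$ is determined, and $Uu_t$ is uniform on the unit sphere of their orthogonal complement. Thus the $Uu_t$ span a uniformly distributed subspace of dimension $Q+1$. By (F6) and symmetry, it meets the negative orthant with probability less than $1/2$. Hence a successful procedure has $Q+1\ge k/2$.

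*Case (V).* Let $\nu=\lfloor10^{-6}k\rfloor$, let $\theta,\xi_1,\dots,\xi_k$ be independent Gaussian vectors in $\mathbb R^\nu$, and put

$$v_i=\xi_i-\kappa\theta,\qquad\kappa=6\sqrt{(\log k)/\nu}.$$

For large $k$, the following three statements hold together with probability at least $0.9$:

$$\max_i\|v_i\|\le3\sqrt\nu,\qquad\max_i\langle v_i,\theta/\|\theta\|\rangle\le-1,\qquad\min_{\|x\|=1}\max_i\langle\xi_i,x\rangle\ge1/4 .\tag{11}$$

Indeed, with probability tending to one, $\sqrt\nu/2\le\|\theta\|\le2\sqrt\nu$, all $\|\xi_i\|\le2\sqrt\nu$, and all $\langle\xi_i,\theta/\|\theta\|\rangle\le2\sqrt{\log k}$. This gives the first two statements. Symmetrization and contraction [22] give

$$\mathbb E\sup_{\|x\|=1}\Big|\frac1k\sum_i\max\{\langle\xi_i,x\rangle,0\}-\frac1{\sqrt{2\pi}}\Big|\le4\sqrt{\nu/k}\le0.004,$$

so the third fails with probability at most $0.03$.

Use the vectors $\rho v_i/(3\sqrt\nu)$. Under (11) they have norm at most ρ and, by (10), margin at least $2\varepsilon$. Run the procedure for at most $Q$ probes whether or not (11) holds, with its randomness fixed so that success and (11) occur together with probability at least $0.45$. Spend one more probe on its output $d$. If $\psi_A(d)<0$, let $x$ be the normalized projection of $d$ onto $\mathbb R^\nu$. Otherwise let $x=0$. When $x\ne0$,

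$$\kappa\langle\theta,x\rangle>\max_i\langle\xi_i,x\rangle\ge-\Big\|\frac1k\sum_i\xi_i\Big\| .$$

Together with (11), this yields

$$\kappa\,\mathbb E\langle\theta,x\rangle\ge0.45/4-\sqrt{\nu/k}\ge0.1 .\tag{12}$$

The centered vector $\theta+\kappa\sum_i\xi_i$ is jointly normal with the $v_i$ and uncorrelated with each of them. It is therefore independent of $x$, which is a function of the $v_i$. Consequently

$$\mathbb E\langle\theta,x\rangle=-\kappa\,\mathbb E\Big\langle\sum_i\xi_i,x\Big\rangle .\tag{13}$$

For fixed θ, a value probe is equivalent to an evaluation of $\max_i\langle\xi_i,\cdot\rangle$. Proposition 1, (12) and (13) give $0.1\le4\kappa^2\sqrt{(Q+1)\log k}$. Hence $Q+1\ge c\nu^2/\log^3k$. ∎

## IV. Fixed Directions

When the directions are fixed in advance, the constraint can be chosen to obstruct them. A rough constraint can obstruct far more than $n$ directions, as the next result shows. It is proved in Appendix A.

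**Proposition 2.** Let $s\le1/2$. There are $c_0>0$ and $n_0$, depending only on $s$, with the following property. If $n\ge n_0$ and $D\subset\mathbb R^n$ has at most $\Phi_s(n)$ elements, then there is an $a\in\mathcal C_s$ such that $a(\Omega)$ has margin at least $c_0$ and $\max_\omega\langle a(\omega),d\rangle\ge0$ for every $d\in D$. ∎

**Theorem 2.** For all $n$ and all $\varepsilon\in(0,1]$, $N\le\Phi_s(n)e^{CK}$. There is an $\varepsilon_0>0$, depending only on $s$, such that $N\ge\Phi_s(n)e^{cK}$ for $\varepsilon\le\varepsilon_0$ and $n\ge K$.

*Proof. Upper bound.* Let $g_1,\dots,g_M$ be independent Gaussian vectors. We treat the scales $j\le J$ and $j>J$ of Lemma 1 separately, with $J$ and $M$ to be chosen.

Let $Y_l$ be the supremum of $M^{-1}\sum_i\max_{v\in W}|\langle v,g_i\rangle|$ over all sets $W$ of at most $l$ vectors in the unit ball. Assigning each $i$ to its maximizing vector, we see that $MY_l$ is the largest of the sums

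$$\sum_{t=1}^l\Big\|\sum_{i\in I_t}\eta_ig_i\Big\|$$

over the $(2l)^M$ choices of signs $\eta_i$ and of partitions $I_1,\dots,I_l$ of the indices. Each such sum is a $\sqrt M$-Lipschitz function of the sample, and its mean is at most $\sum_t\sqrt{n|I_t|}\le\sqrt{nM\min\{l,M\}}$. By (F2),

$$\mathbb EY_l\le\sqrt{2\log(2l)}+\sqrt{n\min\{l,M\}/M}.$$

With the constant of Lemma 1, put $Z=\sum_{j>J}C2^{-js}Y_{\lceil C2^j\rceil}$. Simultaneously for all configurations,

$$\frac1M\sum_{i=1}^M\sum_{j>J}\max_{v\in W_j}|\langle v,g_i\rangle|\le Z,\tag{14}$$

and

$$\mathbb EZ\le C2^{-Js/2}+C\sqrt{n/M}\sum_{j\ge0}2^{-js}\min\{2^j,M\}^{1/2}.\tag{15}$$

In the three cases of (3), the last term is at most $C\sqrt{n/M}$, $C\sqrt{n/M}\log(2M)$ and $C\sqrt n\,M^{-s}$, respectively. If $M=\lceil T\Phi_s(n)\rceil$ with $T\ge2$, it is thus at most $CT^{-\min\{s,1/3\}}$.

Let $B_J\supset B$ be defined as in (8), but with only the scales $j\le J$. It is an intersection of at most $C2^J$ half-spaces, and its measure is at least $p$. Take $J=\lceil CK\rceil$, and then $T=e^{C'K}$, with sufficiently large constants. Then $\mathbb EZ\le pK^{-s}/8$, and the bound in (F4) for this number of half-spaces is at most $p/8$. By Markov's inequality, there is a sample for which $Z\le pK^{-s}/2$ and every set $B_J$ contains at least $pM/2$ sample points.

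Now consider any configuration of margin at least ε. By (14), one of the sample points in its set $B_J$ has $\sum_{j>J}\max_{v\in W_j}|\langle v,g_i\rangle|\le K^{-s}$. For that point, the right side of (7) is at most $-3K^{-s}+K^{-s}+K^{-s}<0$. Hence $N\le M$.

*Lower bound.* Choose $k$ as in (10). Let $X$ be the span of $e_{k+1},\dots,e_{n-1}$, whose dimension $n'$ is at least $n/2$. Suppose that $|D|<2^k\Phi_s(n')$. The $2^k$ sets $\{d\mid\eta_id_i<0,\ i\le k\}$ are disjoint, so for some signs $\eta_i$ the corresponding set contains fewer than $\Phi_s(n')$ elements of $D$. Let $D'$ consist of their projections onto $X$. Every other $d\in D$ has $\langle\eta_ie_i,d\rangle\ge0$ for some $i\le k$.

*Case 1:* $s>1/2$. Since $|D'|<n'$, some unit vector $u\in X$ is orthogonal to $D'$. Apply Lemma 4(a) to $\eta_1e_1,\dots,\eta_ke_k,u$, each multiplied by $c_1(k+1)^{-s}$.

*Case 2:* $s\le1/2$. On the first third of Ω, traverse the curve given by Lemma 4(a) for the vectors $c_1k^{-s}\eta_ie_i$. On the last third, traverse the curve in $X$ given by Proposition 2 for $D'$. Join them by a segment, and divide the whole curve by 7. The result belongs to $\mathcal C_s$.

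In both cases, (10) and Lemma 4(b) show that the curve has margin at least $2\varepsilon$, provided $\varepsilon_0$ is small. With $a_0=e_n$ we obtain a configuration of margin at least ε for which $\psi_A(d)\ge0$ on all of $D$. Hence $N\ge2^k\Phi_s(n')\ge\Phi_s(n)e^{cK}$. ∎

For the configuration just constructed, every step from the origin along a direction of $D$ is infeasible in problem (6). Local variations with the directions $D$ therefore jam there.

## V. The Algorithm

We return to problem (1) under Assumptions 1 and 2, with $n\ge K$. For $z\in F$, the set

$$A_\varepsilon(z)\triangleq\{\nabla f(z)\}\cup\{\nabla_z\phi(z,\omega)\mid\phi(z,\omega)\ge-\varepsilon\}$$

is a configuration. We call $z$ *ε-stationary* if its margin is less than ε. This is the test given by the quadratic optimality function of [1], with all ε-active points included.

Let $m$ be as in Lemma 3, and set

$$\sigma=c_3\varepsilon\sqrt{K/n},\qquad\lambda=\sigma/(4L),\qquad H_z(y)\triangleq\max\{f(z+y)-f(z),\ \psi(z+y)\},$$

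where $c_3\in(0,1]$ is a sufficiently small constant depending only on $s$.

**Algorithm**

*Data:* $z_0\in F$; a mode (P), (V) or (R).

*Step 0:* Set $z=z_0$.

*Step 1:* In mode (P), draw a Gaussian vector $g$, set $y=\lambda g/\|g\|$ and go to Step 4. Otherwise, let $X$ be the span of $m$ independent Gaussian vectors.

*Step 2:* In mode (V), use (F5) with $\delta=\sigma/12$ to find an approximate minimizer $y$ of $H_z(y)+L\|y\|^2/2$ over $\{y\in X\mid\|y\|\le\lambda\}$, and go to Step 4.

*Step 3:* In mode (R), take forward differences of $f$ and φ, with step $\lambda/\sqrt m$, along an orthonormal basis of $X$. Let $\bar\nabla f$ and $\bar\nabla\phi(\omega)$ be the resulting vectors in $X$. Choose $y\in X$, $\|y\|\le\lambda$, to minimize

$$\max\Big\{\langle\bar\nabla f,y\rangle,\ \max_{\omega\in\Omega}\big[\phi(z,\omega)+\langle\bar\nabla\phi(\omega),y\rangle\big]\Big\}.$$

*Step 4:* If $z+y\in F$ and $f(z+y)\le f(z)-\lambda\sigma/2$, replace $z$ by $z+y$. Go to Step 1. ∎

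**Lemma 5.** If $z\in F$ is not ε-stationary, the test in Step 4 is passed with probability at least $e^{-CK}$ in mode (P), and at least $0.9$ in modes (V) and (R).

*Proof.* Let

$$\ell(y)=\max\Big\{\langle\nabla f(z),y\rangle,\ \max_{\omega\in\Omega}\big[\phi(z,\omega)+\langle\nabla_z\phi(z,\omega),y\rangle\big]\Big\}.$$

For $\|y\|\le\lambda$, Assumption 1 gives

$$|H_z(y)-\ell(y)|\le L\|y\|^2/2\le\lambda\sigma/8 .\tag{16}$$

Call a unit vector $d$ *good* if $\langle v,d\rangle\le-\sigma$ for all $v\in A_\varepsilon(z)$. A good $d$ has $\ell(\lambda d)\le-\lambda\sigma$, because the points which are not ε-active contribute at most $-\varepsilon+\lambda\le-3\lambda$. It suffices to show that $H_z(y)\le-\lambda\sigma/2$ with the stated probability.

*Mode (P).* By Lemma 2, (F2) and $n\ge K$, we have $g\in B$ and $\|g\|\le C\sqrt n$ with probability at least $p/2$. Then $g/\|g\|$ is good if $c_3$ is small, and (16) applies.

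In the other modes, let Γ have the $m$ Gaussian vectors as columns. By Lemma 3, (F3) and (F2), with probability at least $0.9$ both (9) and $\|\Gamma\|\le C\sqrt n$ hold. Then $X$ contains the good vector $\Gamma x/\|\Gamma x\|$.

*Mode (V).* The function in Step 2 is convex by Assumption 1. By (16), its values lie in $[-\lambda,2\lambda]$ and its minimum is at most $-3\lambda\sigma/4$. The error in Step 2 is at most $3\lambda\delta=\lambda\sigma/4$.

*Mode (R).* Each difference quotient has error at most $L\lambda/(2\sqrt m)$. On the ball in $X$, the function in Step 3 therefore differs from ℓ by at most $L\lambda^2/2=\lambda\sigma/8$. Its minimizer has $\ell(y)\le-3\lambda\sigma/4$, and (16) completes the proof. ∎

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $\varepsilon\in(0,1]$, $n\ge K$ and $z_0\in F$. Let $\Delta=f(z_0)-\inf_Ff$. All iterates are feasible, and the expected number of simulations made before the first ε-stationary iterate is at most

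- $CnL\Delta\,\varepsilon^{-2}$ in mode (R), with at most $CK$ simulations per iteration;
- $CnKL\Delta\,\varepsilon^{-2}\log^2(2n/\varepsilon)$ in mode (V);
- $nL\Delta\,e^{CK}$ in mode (P).

*Proof.* Step 4 preserves feasibility, and it accepts at most $2\Delta/(\lambda\sigma)\le CnL\Delta/(K\varepsilon^2)$ steps in all. An iteration begun at a point which is not ε-stationary is accepted with at least the conditional probability given in Lemma 5. The expected number of such iterations is therefore at most the preceding bound divided by that probability. An iteration uses at most $m+2$ simulations in mode (R), at most $CK^2\log^2(2n/\varepsilon)$ in mode (V), and one in mode (P). ∎

## VI. Conclusions

For a distributed constraint of smoothness $s$, small ε and $n\ge K$, the single number $K=\varepsilon^{-2/(2s+1)}$ governs the randomized cost of leaving a jam. The cost is linear in $K$ if the response curve is kept, essentially quadratic if only its maximum is kept, and exponential if only feasibility is tested. This gives a quantitative reason for the spacer steps of [1]. It also shows that such steps need neither a finite active set nor a difference quotient for every variable.

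The lower bounds concern one direction finding problem, and we do not claim that the total costs in Theorem 3 are optimal. The constants in the exponents and the exact power of $\log K$ in $Q_V$ also remain undetermined.

## Appendix A

**Proof of Proposition 1.** Reveal at each step the least maximizing index as well as the maximum. Let $\bar\xi_j$ be the conditional mean of $\xi_j$ given all that is revealed.

Fix a sequence of indices $\iota=(i_1,\dots,i_Q)$. Consider the *forced run*, in which the answer to $x_t$ is $y_t=\langle\xi_{i_t},x_t\rangle$, whether or not this is the maximum. This run consists of adaptive linear measurements, each of a single vector. Given its answers, the $\xi_j$ are therefore independent and normal, with means $P_j\xi_j$ and covariances $I-P_j$, where $P_j$ projects onto the span of $\{x_t\mid i_t=j\}$. By Gram–Schmidt orthogonalization, $S_\iota\triangleq\sum_j\|P_j\xi_j\|^2$ is the sum of the squares of at most $Q$ variables, each standard normal given its predecessors. Hence

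$$\mathbb E\exp(S_\iota/4)\le2^{Q/2}.\tag{A1}$$

Let $E_\iota$ be the event that the true run has index sequence ι. On this event the two runs coincide. Given the forced answers, $E_\iota$ says that, for all $t$, $\langle\xi_j,x_t\rangle<y_t$ when $j<i_t$ and $\langle\xi_j,x_t\rangle\le y_t$ when $j>i_t$. This is a product of conditions on the separate vectors. Thus the $\xi_j$ are conditionally independent given the true record, and

$$\mathbb E\langle\bar\xi_i,\bar\xi_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0\qquad(i\ne j).\tag{A2}$$

Let $\pi_\iota$ be the probability of $E_\iota$ given the forced answers. Conditioning a normal vector with covariance at most $I$ on an event of probability π moves its mean by a vector $u$ with $\|u\|^2\le2\log(1/\pi)$. Indeed, Jensen's inequality gives $e^{\|u\|^2}\le e^{\|u\|^2/2}/\pi$. Applying this to $(\xi_1,\dots,\xi_k)$, we find that on $E_\iota$

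$$\sum_j\|\bar\xi_j\|^2\le2S_\iota+4\log(1/\pi_\iota).\tag{A3}$$

There are $k^Q$ sequences ι, and the events $E_\iota$ form a partition. By Jensen's inequality and (A1),

$$\mathbb E\sum_\iota1_{E_\iota}S_\iota\le4\log\big(k^Q2^{Q/2}\big)\le6Q\log k,$$

$$\mathbb E\sum_\iota1_{E_\iota}\log\frac1{\pi_\iota}\le\log\sum_\iota\mathbb E\frac{1_{E_\iota}}{\pi_\iota}\le Q\log k .$$

With (A2) and (A3), these give $\mathbb E\|\sum_j\bar\xi_j\|^2\le16Q\log k$. Since $x$ is determined by the record, $\mathbb E\langle\sum_j\xi_j,x\rangle=\mathbb E\langle\sum_j\bar\xi_j,x\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

For Proposition 2, we first obstruct a fixed fraction of the directions. For integers $l\ge1$, put

$$\Psi(l)\triangleq l^{-1/2}\sum_{j\ge0:\ 2^j\le l}2^{j(1/2-s)} .$$

**Proposition 3.** Let $s\le1/2$, and let $d_1,\dots,d_l$ be unit vectors. There is a curve $b$ in their span, with $b(0)=b(1)=0$ and $\|b(\omega)-b(\omega')\|\le C|\omega-\omega'|^s$, such that $\max_\omega|\langle b(\omega),d_i\rangle|\ge\Psi(l)/8$ for at least $l/16$ indices $i$.

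*Proof.* Choose independent uniform points $\omega_i\in\Omega$ and independent random signs $\eta_i$. For a dyadic interval $I$ of length $2^{-j}\ge1/l$, let $\beta_I$ be the symmetric tent of height one on $I$, and put

$$S_I=\sqrt{2^j/l}\,\sum_i\eta_i\beta_I(\omega_i)d_i .$$

Let Π be the projection onto the ball of radius 3, and define

$$b(\omega)=\sum_{j:\ 2^j\le l}2^{-js}\sum_{|I|=2^{-j}}\beta_I(\omega)\,\Pi(S_I).$$

Between ω and ω′, the term of level $j$ changes by at most $6\cdot2^{-js}\min\{1,2^j|\omega-\omega'|\}$. Since $0<s<1$, summation gives the Hölder bound for every outcome.

Fix $i$. Let $X_+$ and $X_-$ be the values of $\langle b(\omega_i),d_i\rangle$ when $\eta_i$ is set to $+1$ and to $-1$. At level $j$, let $I$ be the interval containing $\omega_i$, let $\beta=\beta_I(\omega_i)$, and let $S'$ be $S_I$ with its $i$th term removed. With $u=\sqrt{2^j/l}\,\beta d_i$, this level contributes

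$$2^{-js}\beta\,\langle\Pi(S'+u)-\Pi(S'-u),d_i\rangle$$

to $X_+-X_-$. Since Π is monotone and nonexpansive, the contribution lies between $0$ and $2\beta^22^{-js}\sqrt{2^j/l}$. It equals the upper bound when $\|S'\|\le2$, because $\|u\|\le1$.

Given $\omega_i$, we have $\mathbb E\|S'\|^2\le1$, so $\|S'\|\le2$ with probability at least $3/4$. Also $\mathbb E\beta^2=1/3$. Therefore

$$0\le X_+-X_-\le2\Psi(l),\qquad\mathbb E(X_+-X_-)\ge\Psi(l)/2 .$$

It follows that $X_+-X_-\ge\Psi(l)/4$ with probability at least $1/8$. In that event one of $|X_+|$ and $|X_-|$ is at least $\Psi(l)/8$. Since $\eta_i$ is independent of the pair $(X_+,X_-)$, we have $|\langle b(\omega_i),d_i\rangle|\ge\Psi(l)/8$ with probability at least $1/16$. Some outcome thus serves at least $l/16$ indices. ∎

**Proof of Proposition 2.** We may discard the zero vector from $D$. Put $M=\Phi_s(n)$. We claim that

$$\Psi(l)\ge c\,(M/l)^{s/2}/\sqrt n\qquad(1\le l\le M).\tag{A4}$$

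For $s<1/2$, this follows from $\Psi(l)\ge cl^{-s}$ and $M^s=\sqrt n$. For $s=1/2$, it follows from $\Psi(l)\ge c\log(2l)/\sqrt l$ and $\log(2n)\le\log(2M)\le C(M/l)^{1/4}\log(2l)$.

For a unit vector $h$, let $d^\perp$ be the projection of $d$ onto $h^\perp$, and let $t(d)=|\langle h,d\rangle|/\|d^\perp\|$. If $h$ is uniform on the sphere, $t(d)$ is distributed as the modulus of one coordinate of a Gaussian vector divided by the norm of the others. With $\gamma=4/s$, we thus have $\mathbb E\,t(d)^\gamma\le Cn^{-\gamma/2}$ for $n\ge n_0$. Fix $h$ so that

$$\sum_{d\in D}t(d)^\gamma\le CMn^{-\gamma/2}.\tag{A5}$$

We remove the directions in rounds $i=0,1,\dots$. Suppose that $M_i\ge1$ of them remain, and put $w_i=(M_i/M)^{1/4}$. By (A5), the $\lceil M_i/2\rceil$ remaining directions with the smallest $t(d)$ satisfy $t(d)\le Cw_i^{-s}/\sqrt n$. Apply Proposition 3 to the corresponding vectors $d^\perp/\|d^\perp\|$. By (A4), we obtain a curve $b_i$ in $h^\perp$ such that, for at least $M_i/32$ of these directions,

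$$\max_\omega|\langle w_i^sb_i(\omega),d\rangle|\ge c\,w_i^{-s}\|d^\perp\|/\sqrt n\ge c_4|\langle h,d\rangle|,\tag{A6}$$

where $c_4>0$ depends only on $s$. Remove those directions, and continue until none is left.

Since $w_i\le(31/32)^{i/4}$, we have $2\sum_iw_i\le C_1$ for an absolute constant $C_1$. Place the curves $\omega\mapsto w_i^sb_i(\omega/w_i)$ and their negatives on consecutive intervals of length $w_i$, and extend by zero to $[0,C_1]$. Each piece has Hölder constant at most $C$ and vanishes at its endpoints. After rescaling $[0,C_1]$ to Ω, we obtain a curve $b$ in $h^\perp$ whose norm and Hölder constant are at most $C$. By (A6), every $d\in D$ satisfies $\langle b(\omega)-c_4h,d\rangle\ge0$ for some ω.

Finally, let $a=(b-c_4h)/C_2$, with $C_2$ so large that $a\in\mathcal C_s$. Since $\langle a(\omega),h\rangle=-c_4/C_2$ for all ω, the margin of $a(\Omega)$ is at least $c_0=c_4/C_2$. ∎
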